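# Deep Networks Provably Classify Noisy Data on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Measured data lie near low-dimensional manifolds rather than on them. We study the classification of two separated manifolds on the unit sphere of $\mathbb R^D$, in arbitrary configuration, from samples corrupted by Gaussian noise. We train a three-layer ReLU network with one normalization layer from its usual Gaussian initialization, using stochastic gradient descent (SGD) with one constant step size for all weights. We prove that it learns to classify every point of both manifolds, with or without noise. For fixed intrinsic dimension, the width, sample size and iteration count are polynomial in the geometry and independent of $D$. Up to a polynomial geometric factor, the noise may be $D^{1/4}$ times longer than the signal, and no algorithm with a dimension-free sample size can improve this exponent.

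The neural tangent kernel (NTK) regime admits no such guarantee. For two curves at distance $\Delta$ and noise of norm $\Delta\log(1/\Delta)\ll s\le1$, kernel machines of every depth and activation can require $\exp(\Omega(s/\Delta))$ samples to attain a non-negligible margin. Our analysis shows that backpropagation replaces the first-layer weights by Gaussian combinations of the training inputs, which suppress the noise and keep the classes apart.

## 1 Introduction

Low-dimensional structure is a standard explanation for the success of learning in high dimensions. The images of an object under changes of pose trace out a manifold, as do the waveforms of a physical system with few parameters. A sensor, however, returns a point of that manifold plus noise spread over all ambient coordinates. Each coordinate may change very little while the perturbation as a whole is longer than the signal.

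The *multiple manifold problem* of Buchanan, Gilboa and Wright [2] asks which resources gradient descent needs in order to classify every point of two given manifolds. Wang, Buchanan, Gilboa and Wright [1] solved it for smooth curves, with requirements stated in terms of intrinsic geometry. Their data lie exactly on the curves, and their analysis takes place in the NTK regime [3], where depth sharpens the kernel until it resolves the two classes. They describe this as a step towards understanding data that lie *near* a manifold.

We take that step, and find that it requires leaving the NTK regime.

1. **SGD solves the noisy problem for all geometries** (Theorem 3.2). The resources depend only on intrinsic quantities, even for noise of norm proportional to $D^{1/4}$. Training uses no layerwise phases, step size schedule, weight decay or injected noise.
2. **Kernels of every depth fail** (Theorem 3.3). Noise of vanishing norm can raise their sample complexity from polynomial to stretched exponential, on curves covered by [1].
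3. **The exponent $1/4$ is optimal** among all algorithms whose sample size does not grow with $D$ (Proposition 3.4).

Most analyses of feature learning find the signal through a low-order correlation between inputs and labels. General manifolds supply none: for the curves of Theorem 3.3, the label is orthogonal to every polynomial of low degree. We use the *random part* of the gradient instead. The upper layers send each first-layer neuron its own Gaussian weighting of the minibatch. After one step, the neuron is essentially a random combination of training inputs, and it is nearly orthogonal to fresh noise. Our technical contribution is to prove that these neurons separate any two manifolds with an inverse-polynomial margin (Theorem 3.1).

### 1.1 Related Work

**Deep networks and low-dimensional structure.** The guarantees of [1, 2] concern noiseless curves. Dirksen et al. [4] show that random networks can make separated sets linearly separable. Kiani et al. [5] show that bounded curvature alone does not make learning on a manifold tractable; our bounds depend on a volume parameter.

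**Kernels and noisy inputs.** El Karoui [6] showed that high-dimensional noise replaces a kernel by a modified kernel on the signal. Ghorbani et al. [7] and Refinetti et al. [8] showed that noisy coordinates can hurt kernels much more than networks, for spiked and Gaussian mixture models. Donhauser et al. [9] proved polynomial approximation barriers for rotation-invariant kernels. Our lower bound builds on this picture. It is exponential in the geometry, holds at vanishing noise, and is uniform over the kernel, so that the depth may grow with the sample size.

**Feature learning.** The scheme of one large gradient step followed by a convex fit is well established [10, 11, 12]. Those results assume that the population gradient reveals useful directions. Cornacchia and Massoulié [13] analyze layerwise SGD for a fixed number of latent factors observed through many noisy coordinates. Tikhomirov [14] analyzes joint training of the hidden layers of a deep network on a mixture of two Gaussians. That result tolerates more noise than ours, but its classes are single points and its sample size grows with $D$. Distribution-free separations between learned and fixed features, for specially constructed classes, appear in [15, 16]. We know of no earlier guarantee for SGD on arbitrary manifolds when the noise is longer than the signal.

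**Ideas that we borrow.** The closest precursor of our mechanism is due to Maennel et al. [17]. For Gaussian inputs and random labels, they prove that the covariance of the first-layer weights aligns with that of the data, and they observe that this speeds up later training. An anisotropic random component of the first gradient step is also noted in [18]. The decorrelation of backpropagated gradients appears in [19], and the automatic step size reduction caused by normalization in [20]. Our treatment of the logistic loss follows [21].

## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The ReLU is $\sigma(t)=\max\{t,0\}$, with $\sigma'(0)=0$. We set $\bar x=(x,1)$ and $\hat x=x/\|x\|$. The constants $c,C$ are absolute, and $C_d$ depends only on $d$. All may change from line to line.

### 2.1 The Noisy Two Manifold Problem

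Let $\mathcal M_+,\mathcal M_-\subset\mathbb S^{D-1}$ be disjoint nonempty compact sets. Let $\mu$ be a probability measure on their union $\mathcal M$, and put $y(z)=\pm1$ on $\mathcal M_\pm$. A sample is a pair $(x,y(z))$, where
$$x=z+\xi,\qquad z\sim\mu,\qquad \xi\sim\mathcal N(0,\Sigma)\ \text{ independent of }z.$$

The network has hidden widths $n$ and $m$, with root-mean-square normalization [22] in the first layer:
$$f_\theta(x)=a^\top\sigma\left(V\sigma\left(\sqrt n\,\frac{W\bar x}{\|W\bar x\|}\right)\right),\qquad \theta=(W,V,a)\in\mathbb R^{n\times(D+1)}\times\mathbb R^{m\times n}\times\mathbb R^m.$$
We use fan-in initialization: the entries of $W_0,V_0,a_0$ are independent centered Gaussians of variance $1/D$, $1/n$ and $1/m$ respectively. With the logistic loss $\ell(t)=\log(1+e^{-t})$ and a fresh batch of $B$ samples at each step, SGD is
$$\theta_{t+1}=\theta_t-\frac\tau B\sum_{i=1}^B\nabla_\theta\,\ell\big(y_{t,i}f_{\theta_t}(x_{t,i})\big),\qquad t=0,\dots,T-1.$$

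In [1], generalization reduces to a certificate problem for a fixed kernel. Here it reduces to a question about learned features.

**Feature Problem.** *Find a matrix $M$ such that (i) up to scale, the trained first layer maps a fresh input $z+\xi$ close to $M\bar z$, and (ii) the features $\sigma(M\bar z)$ of the two classes are linearly separable with an inverse-polynomial margin.*

### 2.2 Key Geometric Properties

**Separation.** We fix $\Delta\in(0,1]$ such that $\|z-z'\|\ge\Delta$ whenever $y(z)\ne y(z')$.

**Dimension and volume.** We fix an integer $d\ge1$ and a number $A\ge1$ such that
$$\mu\{z':\|z'-z\|\le r\}\ge(r/A)^d\qquad\text{for all }z\in\mathcal M,\ 0<r\le1.\tag{2.1}$$
Every compact smooth $d$-dimensional manifold with density bounded below satisfies this for some $A$. For the curves of [1], with density at least $\rho_{\min}$, one may take $d=1$ and $A^{-1}=\min\{\rho_{\min},\mu(\mathcal M_+),\mu(\mathcal M_-)\}$. We make no assumption on curvature or on the clover number of [1], which counts near self-intersections.

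**Noise level.** The noise has root-mean-square length $s=\sqrt{\operatorname{tr}\Sigma}$. Our guarantee depends instead on $\|\Sigma\|_F$, the typical inner product of two independent noise vectors. For isotropic noise, $\|\Sigma\|_F=s^2/\sqrt D$.

## 3 Main Results

Fix $\delta\in(0,1/2]$ and put $P=2A/(\Delta\delta)$. The first theorem supplies the matrix $M$.

**Theorem 3.1 (Features).** *There are $B,n_*,\gamma^{-1}\in[1,P^{C_d}]$, depending only on $(d,A,\Delta,\delta)$, with the following property. Suppose that $n\ge n_*$, $m\ge4n$ and $\|\Sigma\|_F\le1/n_*$. Let $x_i=z_i+\xi_i$ be the first batch, and write the first step as in (A.1):*
$$W_1=W_0+H\sum_{i=1}^Bv_i\bar x_i^\top,\qquad H=\frac{\tau\sqrt D}{B\sqrt{2+\operatorname{tr}\Sigma}}.$$
*Put $M=\sum_iv_i\bar z_i^\top$. With probability at least $1-\delta/2$, we have $\sum_i\|v_i\|\le1/\gamma$, and some unit vector $q$ satisfies*
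$$y(z)\langle q,\sigma(M\bar z)\rangle\ge\gamma\qquad\text{for every }z\in\mathcal M.$$

When $D$ is large, so is $H$, and the update dominates $W_0$. Controlling the rest of the trajectory gives our main result.

**Theorem 3.2 (Generalization).** *There are integers $B,n,m,T\le P^{C_d}$, depending only on $(d,A,\Delta,\delta)$, with the following property. Suppose that*
$$\|\Sigma\|_F+D^{-1/2}\le P^{-C_d},$$
*and run SGD with step size $\tau=1/(m\sqrt T)$. With probability at least $1-\delta$ over the initialization, the samples and an independent $\xi\sim\mathcal N(0,\Sigma)$,*
$$y(z)f_{\theta_T}(z)\ge1\quad\text{and}\quad y(z)f_{\theta_T}(z+\xi)\ge1\qquad\text{for every }z\in\mathcal M.$$

In particular, the last iterate has expected test error at most $\delta$. For isotropic noise the hypothesis allows $s\le D^{1/4}P^{-C_d}$. The lower bound on $D$ can always be met by padding the inputs with zeros.

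We now turn to the kernel regime. A *kernel machine* on samples $x_1,\dots,x_N$ is any function
$$f(x)=\sum_{i=1}^N\alpha_i\,\psi(\langle\hat x_i,\hat x\rangle),\qquad \psi(t)=\sum_{j\ge0}\psi_jt^j,\quad\psi_j\ge0,\quad\psi(1)<\infty.$$
On normalized inputs, the infinite-width tangent and random feature kernels of fully-connected networks have this form, whatever the depth and activation [3, 23]. So does the kernel $\Theta$ of [1]. Gradient descent in the kernel regime, started from the zero function, produces such a machine under any loss.

For an integer $k\ge10$ and radii $r_1,r_2\in(0,1/2]$, consider the two closed curves
$$z_\pm(t)=\Big(r_1e^{it},\ \pm r_2e^{ikt},\ \sqrt{1-r_1^2-r_2^2},\ 0\Big)\in\mathbb C^2\times\mathbb R\times\mathbb R^{D-5},\tag{3.1}$$
with the sign and $t\in[0,2\pi)$ uniformly distributed. They satisfy our assumptions with $d=1$, $A=2\pi k$ and $\Delta=\min\{r_1/k,r_2\}$.

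**Theorem 3.3 (Failure of the Kernel Regime).** *Consider (3.1) with $\Sigma=s^2I/D$ and $0<s\le1$. Put*
$$\chi=\frac{\min\{s,r_1\}}6,\qquad\Gamma=\Big(1+\frac s{4r_1}\Big)^{\lfloor k/10\rfloor}.$$
*Suppose that $N\le\chi\Gamma^{1/6}/2$ and $D\ge C\chi^{-2}\log(2N)$. With probability at least $0.99$ over the $N$ samples, every kernel machine $f$ satisfies*
$$\Pr_{(x,y)}\Big[\,yf(x)\le\Gamma^{-1/2}\max_{i\le N}|f(x_i)|\,\Big]\ge0.4.$$

Both the kernel and the coefficients may depend on the data. Ridge regression, minimum-norm interpolation, and stable gradient descent on the square loss for any number of steps all have $\max_i|f(x_i)|\le2\sqrt N$. Their mean squared test error is therefore at least $1/3$. The statement concerns the margin because the *sign* of a very narrow Gaussian kernel smoother, whose test outputs are tiny, imitates the nearest neighbor rule.

Three choices of radii are instructive.

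- If $r_1=r_2=1/2$, then $\Gamma=\exp(\Theta(s/\Delta))$.
- If $r_1=1/2$ and $r_2=k^{-5}$, then the length, the clover number and the first five derivatives are bounded. Without noise, [1] gives resources polynomial in $k$ and $\log D$. With noise of norm $k^{-1/2}$, kernels need $\exp(\Omega(\sqrt k))$ samples.
- If $r_2=1/2$ and $r_1\to0$, then the clover number is $\Theta(k)$. For fixed $s$ and large fixed $k$, kernels need $\Delta^{-\Omega(k)}$ samples. The clover number appears as an exponent in the sufficient conditions of [1]; under noise, such an exponent is necessary for kernels.

In each case, a dimension $D$ polynomial in $(k,1/s,1/\Delta)$ satisfies both theorems, and SGD succeeds with resources polynomial in $k/\Delta$.

Finally, the classical calculation for two Gaussians shows that the range of noise in Theorem 3.2 has the right order in $D$.

**Proposition 3.4 (Limit on the Noise).** *Let $D\ge12$ and $\Sigma=s^2I/D$. For every learning rule using $N$ samples, there are two circles with $d=1$, $A=\pi$ and $\Delta=1$ on which its expected test error is at least*
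$$\frac12-\frac{\sqrt{ND}}{s^2}-\frac1s.$$

Thus, if $s/D^{1/4}\to\infty$, no rule with a bounded number of samples beats guessing in the limit.

## 4 Proof Sketch

### 4.1 The Effect of Noise: Loss of Localization

The argument of [1] uses the sharp peak of the deep NTK at angle zero. Independent noisy points stay at angle at least of order $s$ from one another, so a test point never meets this peak. Away from it, every kernel in our class extends analytically to a complex strip whose width does not depend on the kernel. The noise also conditions the Gram matrix, which bounds the coefficients $\alpha_i$. Along the circles generated by rotating the first two coordinates, $f$ is therefore exponentially close to a trigonometric polynomial of degree $k/10$. The labels alternate $2k$ times along these circles.

### 4.2 The Importance of Depth: Gaussian Weights from Backpropagation

After one step, the $j$-th row of $W$ is essentially $\sum_ic_iy_iG_{ij}\bar x_i$. The sum is over the samples that activate the neuron, the $c_i$ are positive, and $G_i$ is the vector backpropagated from sample $i$. Different samples activate different neurons in the *second* hidden layer. Consequently $(G_{ij})_i$ is nearly a centered Gaussian vector, and its covariance contains high powers of the input correlations. These powers isolate any small cluster of samples, so the labels cannot cancel. We deduce that the neuron's responses to points of opposite classes are never almost perfectly correlated. A Hermite polynomial of high degree turns this gap into a margin.

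### 4.3 Stability under a Constant Step Size

Because of the normalization, the gradient in $W$ scales inversely with $W$. Fan-in initialization makes the initial preactivations small, so the first step is large. That step makes the preactivations large, so all later steps in $W$ are small. The rest of the trajectory stays close to logistic regression on the learned features of the *clean* data.

## 5 Discussion

**A role for depth.** In [1], depth serves to localize the kernel. Theorem 3.3 shows that noise limits this benefit at every depth. In our proof, depth acts through the backward pass: the second hidden layer supplies the randomness with which the first layer samples the data. We do not prove that two-layer networks fail.

**Closing the gap to real networks and data.** Our polynomials have large degree, and the second hidden layer is much wider than the first. All feature learning takes place in the first step, and every batch is fresh. Between noise norms $D^{1/4}$ and $D^{1/2}$, the sample size must grow with $D$. Whether ordinary SGD classifies arbitrary manifolds in that range with polynomial resources remains open.

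## A Key Definitions

We write $\mathrm{poly}$ for a quantity that depends only on $(d,A,\Delta,\delta)$ and is at most $P^{C_d}$. By (2.1) and a packing argument, $\mathcal M$ contains an $r$-net of at most $(2A/r)^d$ points for each $r\le1$. We often use the inequality $\|\hat u-\hat u'\|\le2\|u-u'\|/\|u\|$.

**Rescaled network.** Put $U=\sqrt{n/m}\,V$, $b=\sqrt m\,a$ and $\eta=m\tau$. Then
$$f(x)=b^\top\sigma(Uh),\qquad h=\sigma(\hat u),\qquad u=W\bar x,$$
and $\|h\|\le1$. The entries of $U_0$ are $\mathcal N(0,1/m)$ and those of $b_0$ are $\mathcal N(0,1)$. SGD acts on $b$ with step size $\eta$, and on $U$ with step size $\eta n/m^2$. We write $f_t=f_{\theta_t}$.

Define
$$\beta=b\odot\sigma'(Uh),\qquad G=U^\top\beta,\qquad J=\operatorname{diag}\sigma'(u).$$
Since $\hat u^\top JG=h^\top G=f(x)$, the chain rule gives
$$\nabla_uf=\frac{(I-\hat u\hat u^\top)JG}{\|u\|}=\frac{JG-f(x)\hat u}{\|u\|}.$$

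**The first step.** A subscript $i$ denotes these quantities at initialization, on the $i$-th sample of the first batch. Put $R=\sqrt{2+\operatorname{tr}\Sigma}$. Then $W_1=W_0+H\sum_iv_i\bar x_i^\top$, where $H=\tau\sqrt D/(BR)$ and
$$v_i=\frac{c_iy_i}{\sqrt n}\big(J_iG_i-f_0(x_i)\hat u_i\big),\qquad c_i=|\ell'(y_if_0(x_i))|\,\frac{R\sqrt{n/D}}{\|u_i\|}.\tag{A.1}$$

## B Main Results

**Proof of Theorem 3.2.** Take $B,n_*,\gamma$ from Theorem 3.1. Choose an integer $n=\mathrm{poly}$ with $n\ge\max\{n_*,B,100P/\gamma^2,C_d\}$, and set
$$T=n^{10d+14},\qquad m=T^3,\qquad\eta=T^{-1/2}.$$
Choose the exponent in the hypothesis so that $\varepsilon:=\|\Sigma\|_F+D^{-1/2}\le m^{-8}$.

We work on the events of Theorem 3.1 and Lemma E.2, which depend only on the initialization and the first batch. Since $\gamma\le\|M\bar z\|\le2/\gamma$, we may define
$$h_*(z)=\sigma(M\bar z)/\|M\bar z\|,\qquad\phi(z)=\sigma(U_0h_*(z)).$$
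The map $h_*$ is Lipschitz with constant $2/\gamma^2\le n$, and $\|\phi\|\le2$. Also $y(z)\langle q,h_*(z)\rangle\ge\gamma^2/2\ge2/n$. Lemma E.2 therefore gives
$$y(z)\langle2U_0q,\phi(z)\rangle\ge1/n,\qquad|\langle b_0,\phi(z)\rangle|\le n.$$
Hence $b^*=b_0+4n^2U_0q$ satisfies
$$y(z)\langle b^*,\phi(z)\rangle\ge n\ \text{ on }\mathcal M,\qquad\|b^*-b_0\|\le8n^2.\tag{B.1}$$

**Nominal dynamics.** Condition on the initialization and the first batch. For $t\ge1$, let
$$L_t(b)=\frac1B\sum_i\ell\big(y_{t,i}\langle b,\phi(z_{t,i})\rangle\big),\qquad L=\mathbb EL_t.$$
Define $\tilde b_1=b_1$ and $\tilde b_{t+1}=\tilde b_t-\eta\nabla L_t(\tilde b_t)$. Note that $\|b_1-b_0\|\le2\eta\le1$.

We have $0\le\ell''\le1/4$ and $|\ell'|\le\min\{1,\ell\}$. Thus $L_t$ and $L$ are convex with $1$-Lipschitz gradients, and $\|\nabla L_t\|^2\le4L_t$. By (B.1), $L_t(b^*)\le e^{-n}$. Convexity and $\eta\le1/4$ give
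$$\|\tilde b_{t+1}-b^*\|^2\le\|\tilde b_t-b^*\|^2-\eta L_t(\tilde b_t)+2\eta e^{-n}.$$
Summing over $t$,
$$\|\tilde b_T-b^*\|^2+\eta\sum_{t=1}^{T-1}L_t(\tilde b_t)\le100n^4.\tag{B.2}$$
Smoothness of $L$ gives $\mathbb EL(\tilde b_{t+1})\le\mathbb EL(\tilde b_t)+2\eta^2\mathbb EL(\tilde b_t)$. Sum this inequality from the index $t<T$ that minimizes $\mathbb EL(\tilde b_t)$, and use (B.2):
$$\mathbb EL(\tilde b_T)\le\frac{100n^4}{\eta(T-1)}+200\eta n^4\le\frac{400n^4}{\sqrt T}.$$

Let $\tilde f(z)=\langle\tilde b_T,\phi(z)\rangle$. By (B.1) and (B.2), $\|\tilde b_T-b_0\|\le18n^2$. By Lemma E.2, $\tilde f$ is then Lipschitz with constant $(n+36n^2)n\le n^4$.

If $y\tilde f<2$ at some point of $\mathcal M$, then $y\tilde f<3$ within distance $n^{-4}<\Delta$ of that point. By (2.1), this forces $L(\tilde b_T)\ge\ell(3)n^{-5d}\ge n^{-5d}/25$. Markov's inequality shows that, with probability at least $1-10^4n^{-3}$,
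$$y(z)\tilde f(z)\ge2\qquad\text{for every }z\in\mathcal M.\tag{B.3}$$

**Drift of the upper layers.** While $\|U_t\|\le3$ and $\|b_t\|\le3\sqrt m$, one step moves $b$ by at most $3\eta\le1$ and $U$ by at most $nm^{-3/2}$. By induction both bounds persist for $t\le T$, and
$$\|U_t-U_0\|\le Tnm^{-3/2}.\tag{B.4}$$

**Drift of the first layer.** Apply Lemma E.1 with $\zeta=m^{-2}$ to the $BT$ training noise vectors and the test noise. It fails with probability at most $1/n$. Since $\operatorname{tr}\Sigma\le\sqrt D\|\Sigma\|_F$, we have $R^2\le2\varepsilon\sqrt D$. Therefore
$$1/H\le R/H\le2B\varepsilon/\tau\le m^{-6}.$$

Call $x=z+\xi'$ *fresh at time $t$* if $z\in\mathcal M$ and $\xi'$ is zero, the test noise, or a noise vector from batch $t$ or later. Such a point has $\|\bar x\|\le2R$. We claim that, for $1\le t\le T$ and every $x$ fresh at time $t$,
$$\|W_t\bar x/H-M\bar z\|\le tn/m^2.\tag{B.5}$$
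For $t=1$, the left side is at most $\|W_0\bar x\|/H+\zeta\sum_i\|v_i\|\le6R/H+\zeta/\gamma\le n/m^2$.

Assume (B.5) at time $t$. The samples of batch $t$ then have $\|W_t\bar x_{t,i}\|\ge H\gamma/2$, so $\|\nabla_uf\|\le18\sqrt m/(H\gamma)$ on them. If $x$ is fresh at time $t+1$, then $|\langle\bar x_{t,i},\bar x\rangle|\le3$. Hence
$$\frac{\|(W_{t+1}-W_t)\bar x\|}H\le\frac{54\tau\sqrt m}{\gamma H^2}\le\frac n{m^2},$$
which completes the induction.

**Comparison.** Let $h_t(x)$ and $\phi_t(x)$ be the actual hidden features of a fresh point. By (B.5), $\|h_t(x)-h_*(z)\|\le2Tn/(\gamma m^2)\le m^{-3/2}$. With (B.4), this gives
$$\|\phi_t(x)-\phi(z)\|\le2Tnm^{-3/2},\qquad|f_t(x)-\langle b_t,\phi(z)\rangle|\le\varepsilon_1:=6n/T^2.$$
The actual gradient in $b$ thus differs from $\nabla L_t(b_t)$ by at most $2\varepsilon_1$. The map $b\mapsto b-\eta\nabla L_t(b)$ is nonexpansive, because $0\preceq\nabla^2L_t\preceq I$. So $\|b_T-\tilde b_T\|\le2T\varepsilon_1$, and
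$$|f_T(x)-\tilde f(z)|\le5T\varepsilon_1\le1$$
for every $x$ fresh at time $T$. Together with (B.3), this proves the conclusion. The total failure probability is at most $\delta/2+2/n+10^4n^{-3}\le\delta$. ∎

## C Proof for the Feature Problem

**Proof Sketch and Organization.** Gaussian conditioning replaces $M$ by a matrix with conditionally independent Gaussian rows. Lemma C.1 controls the error. Lemma C.2 finds many neurons whose active samples cover $\mathcal M$, and Lemma C.3 shows that these neurons distinguish the classes. Lemma C.4 converts this into a margin.

Set
$$\delta'=\frac\delta{20},\qquad r=\frac{\Delta^2}{24},\qquad B=\Big\lceil2(2A/r)^d\log\big(2(4A/r)^d/\delta'\big)\Big\rceil.$$
We enlarge $n_*=\mathrm{poly}$ finitely many times below. No other constant depends on $n_*$, $n$ or $m$.

Let $\Pi$ be the projection onto $\operatorname{span}(h_1,\dots,h_B)$. Let $\mathcal F$ be generated by the pairs $(z_i,\xi_i)$ and by $W_0$, $b_0$ and $U_0\Pi$. The quantities $\beta_i,c_i,J_i$ are $\mathcal F$-measurable. With $U'$ an independent copy of $U_0$, define
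$$\tilde U=U'\Pi+U_0(I-\Pi),\qquad\tilde G_i=\tilde U^\top\beta_i,\qquad\tilde v_i=\frac{c_iy_i}{\sqrt n}J_i\tilde G_i,\qquad\tilde M=\sum_i\tilde v_i\bar z_i^\top.$$
Given $\mathcal F$, the entries of $\tilde U$ are independent $\mathcal N(0,1/m)$. Put $S_j=\{i:(u_i)_j>0\}$. The rows of $\sqrt n\,\tilde M$ are
$$w_j=\sum_{i\in S_j}c_iy_i\tilde G_{ij}\bar z_i.$$
Given $\mathcal F$, they are independent centered Gaussian vectors, and $(\tilde G_{ij})_{i\le B}$ has covariance $\hat\Xi_{ii'}=\langle\beta_i,\beta_{i'}\rangle/m$. Call neuron $j$ *good* if $\{z_i:i\in S_j\}$ is an $r$-net of $\mathcal M$.

**Proof of Theorem 3.1.** The conclusions of Lemmas C.1 and C.2 hold together with probability at least $1-8\delta'$. Condition on $\mathcal F$, and assume C.1(a)–(c) and C.2, which are $\mathcal F$-measurable.

By Lemmas C.3 and C.4, each good neuron has a function $Q_j$ satisfying (C.2), with a common $K=\mathrm{poly}$. Set $q_j=Q_j(w_j)/\sqrt n$ for good $j$, and $q_j=0$ otherwise. For each $z$, the variable
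$$Y(z)=y(z)\langle q,\sigma(\tilde M\bar z)\rangle$$
has mean at least $\pi_0$ and variance at most $K/n$. Also $\mathbb E\|q\|^2\le K$, so $\|q\|\le K_2:=\sqrt{K/\delta'}$ with probability at least $1-\delta'$.

Fix a net of $\mathcal M$ of radius $\pi_0/(4K_1K_2)<\Delta$ and size $\mathrm{poly}$. For $n\ge n_*$, Chebyshev's inequality gives $Y\ge3\pi_0/4$ on the net with probability at least $1-\delta'$.

Now intersect with the event C.1(d). Then $Y$ is $K_1K_2$-Lipschitz on each class, so $Y\ge\pi_0/2$ on $\mathcal M$. Replacing $\tilde M$ by $M$ changes $Y$ by at most $2K_1K_2/\sqrt n\le\pi_0/4$. Finally, $\sum_i\|v_i\|\le2K_1$. Normalizing $q$ proves the theorem with $\gamma=\min\{\pi_0/(4K_2),1/(2K_1)\}$ and failure probability at most $10\delta'$. ∎

Let $\rho_{ii'}$ be the cosine of the angle between $\bar x_i$ and $\bar x_{i'}$. With $\kappa$ as in (E.2), set
$$\Xi_{ii'}=\frac14+\frac1{2\pi}\arcsin\kappa(\rho_{ii'}).$$

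**Lemma C.1.** *Put $c_*=\delta'/(60B)$ and $K_1=10B^2/\delta'$. With probability at least $1-6\delta'$:*

*(a) $|\langle\bar x_i,\bar x_{i'}\rangle-\langle\bar z_i,\bar z_{i'}\rangle|\le r^2/8$ for $i\ne i'$, and $\big|\|\bar x_i\|^2-R^2\big|\le r^2/8$;*

*(b) $c_*\le c_i\le2$ for all $i$;*

*(c) $\|\hat\Xi-\Xi\|\le\mathrm{poly}\cdot n^{-1/4}$;*

*(d) $\sum_i\|\tilde v_i\|\le K_1$ and $\sum_i\|v_i-\tilde v_i\|\le K_1/\sqrt n$.*

**Proof.** (a) By Lemma E.1 and $\|\Sigma\|_F\le1/n_*$, this fails with probability at most $\delta'$.

(b) The variable $D\|u_i\|^2/\|\bar x_i\|^2$ is $\chi^2_n$. Given (a), all the ratios $R\sqrt{n/D}/\|u_i\|$ therefore lie in $[1/2,2]$, except with probability $\delta'$. Since $m\ge4n$, we have $\|U_0\|\le2$ except with probability $\delta'$. In that case $f_0(x_i)$ is, as a function of $b_0$, a centered Gaussian of variance at most $4$, and $\mathbb Ee^{|f_0(x_i)|}\le2e^2<15$. So $e^{|f_0(x_i)|}\le15B/\delta'$ for all $i$, except with probability $\delta'$. Now use $\tfrac12e^{-|t|}\le|\ell'(t)|\le1$.

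(c) Given the batch,
$$\frac{2D\,\langle\sigma(u_i),\sigma(u_{i'})\rangle}{n\|\bar x_i\|\|\bar x_{i'}\|}$$
is an average of $n$ independent variables with mean $\kappa(\rho_{ii'})$ and bounded variance. Since $\kappa(1)=1$, Chebyshev's inequality gives $|\cos\angle(h_i,h_{i'})-\kappa(\rho_{ii'})|\le\mathrm{poly}/\sqrt n$ for all pairs, except with probability $\delta'/2$.

Given also $W_0$, the entry $\hat\Xi_{ii'}$ is an average of $m\ge n$ independent variables with second moment at most $3$ and mean $\frac14+\frac1{2\pi}\arcsin\cos\angle(h_i,h_{i'})$. Apply Chebyshev's inequality again, and use the $\frac12$-Hölder continuity of $\arcsin$.

(d) We have $G_i-\tilde G_i=\Pi(U_0-U')^\top\operatorname{diag}(\sigma'(U_0h_i))\,b_0$. The vector $b_0$ is independent of the other factors, so
$$\mathbb E\|G_i-\tilde G_i\|^2\le\mathbb E\|(U_0-U')\Pi\|_F^2\le2B.$$
Also $\mathbb Ef_0(x_i)^2\le1$ and $\mathbb E\|\tilde G_i\|^2\le n$. Hence
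$$2\sum_i\Big(\|G_i-\tilde G_i\|+|f_0(x_i)|+\|\tilde G_i\|/\sqrt n\Big)$$
has mean at most $7B^2$, and exceeds $K_1$ with probability at most $\delta'$. The claim follows from (A.1) and $c_i\le2$. ∎

**Lemma C.2.** *For some $\pi_0=1/\mathrm{poly}$, at least $\pi_0n$ neurons are good with probability at least $1-2\delta'$.*

**Proof.** Write a row of $\sqrt DW_0$ as $(g,g')\in\mathbb R^D\times\mathbb R$. Call it a *candidate* if $g'>\sup_{z\in\mathcal M}|\langle g,z\rangle|$. By (E.1) and Markov's inequality, this has probability at least
$$4\pi_0:=\tfrac12\Pr[g'>2\mathfrak w]\ge(2A)^{-Cd}.$$
By Chebyshev's inequality there are at least $2\pi_0n$ candidates, except with probability $1/(\pi_0n)\le\delta'$.

Condition on $W_0$. A candidate is active on sample $i$ whenever $\langle g,\xi_i\rangle\ge0$. This has probability at least $1/2$, independently of $z_i$. Take an $(r/2)$-net with at most $(4A/r)^d$ points. The probability that some net point has no active $z_i$ within distance $r/2$ is at most
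$$(4A/r)^d\exp\big(-\tfrac B2(r/2A)^d\big)\le\delta'/2.$$
By Markov's inequality, at least half of the candidates are good, except with probability $\delta'$. ∎

**Lemma C.3.** *Assume C.1(a)–(c). There is $\lambda=1/\mathrm{poly}$ such that, given $\mathcal F$, every good neuron $w=w_j$ has $\|\operatorname{Cov}w\|\le9B^2$ and*
$$\operatorname{Var}\langle w,\alpha\bar z+\alpha'\bar z'\rangle\ge\lambda^2(\alpha^2+\alpha'^2)\qquad\text{whenever }y(z)\ne y(z'),\ \ \alpha,\alpha'\in\mathbb R.\tag{C.1}$$

**Proof.** For any vector $e$,
$$\operatorname{Var}\langle w_j,e\rangle=t^\top\hat\Xi t,\qquad t_i=\mathbf 1_{i\in S_j}\,c_iy_i\langle\bar z_i,e\rangle.$$
Here $|t_i|\le3\|e\|$ and $\|\hat\Xi\|\le B$, which gives the upper bound.

Let $e=\alpha\bar z+\alpha'\bar z'$ with $\alpha^2+\alpha'^2=1$, so that $\|e\|\le2$. The Gram matrix of $\bar z,\bar z'$ has least eigenvalue $1-\langle z,z'\rangle\ge\Delta^2/2$. After exchanging $z,z'$ and changing the sign of $e$ if necessary, we may therefore assume that $\langle\bar z,e\rangle\ge\Delta^2/3$. Choose $i_0\in S_j$ with $\|z_{i_0}-z\|\le r$, and split the samples into two groups.

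- **Near:** $\|z_i-z_{i_0}\|\le r$. Then $y_i=y(z)$ and $\langle\bar z_i,e\rangle\ge\Delta^2/3-4r=\Delta^2/6$. So $y(z)t_i\ge0$, and $y(z)t_{i_0}\ge c_*\Delta^2/6$.
- **Far:** $\|z_i-z_{i_0}\|>r$. Then $0\le\langle\bar z_i,\bar z_{i_0}\rangle\le2-r^2/2$. By C.1(a) and $R^2\ge2$, we get $|\rho_{ii_0}|\le1-r^2/8$.

Take an even $p=\mathrm{poly}$ with $6Be^{-pr^2/8}\le c_*\Delta^2/12$. Then
$$y(z)\sum_it_i\rho_{ii_0}^p\ge c_*\Delta^2/12.$$
The power series of $\kappa$ and $\arcsin$ have nonnegative coefficients, and every entrywise power of $[\rho_{ii'}]$ is positive semidefinite. So (E.2) gives $\Xi\succeq(20p^3)^{-1}[\rho_{ii'}^p]$. By the Cauchy–Schwarz inequality and $\rho_{i_0i_0}=1$,
$$t^\top\Xi t\ge\frac1{20p^3}\Big(\sum_it_i\rho_{ii_0}^p\Big)^2\ge\frac{(c_*\Delta^2/12)^2}{20p^3}=:2\lambda^2.$$
Finally, $|t^\top(\hat\Xi-\Xi)t|\le36B\|\hat\Xi-\Xi\|\le\lambda^2$ for $n\ge n_*$. ∎

**Lemma C.4.** *Let $w$ be a centered Gaussian vector satisfying (C.1) and $\|\operatorname{Cov}w\|\le\Lambda^2$, where $\lambda\le1\le\Lambda$. There is a function $Q=Q(w)$ such that, with $K=(2A\Lambda/\lambda)^{C_d}$, every $z\in\mathcal M$ satisfies*
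$$y(z)\,\mathbb E\big[Q\,\sigma(\langle w,\bar z\rangle)\big]\ge1,\qquad\mathbb EQ^2\le K,\qquad\mathbb E\big[Q^2\langle w,\bar z\rangle^2\big]\le K.\tag{C.2}$$

**Proof.** Write $\langle w,\bar z\rangle=\varsigma(z)X(z)$, where $X(z)$ is standard Gaussian and $\lambda\le\varsigma(z)\le\sqrt2\Lambda$. Put $\varrho(z,z')=\mathbb EX(z)X(z')$ and $\vartheta=\lambda^2/(2\Lambda^2)$. For points with opposite labels, (C.1) gives
$$1-\varrho(z,z')^2=\varsigma(z)^{-2}\min_{\alpha'}\operatorname{Var}\langle w,\bar z+\alpha'\bar z'\rangle\ge\vartheta.$$
For any two points,
$$1-\varrho(z,z')=\tfrac12\mathbb E(X(z)-X(z'))^2\le\|z-z'\|^2/\vartheta.$$

Choose an even $p\le(2A/\vartheta)^{C_d}$ such that, with $\epsilon=\sqrt{\vartheta/(2p)}$, we have $(2A/\epsilon)^de^{-p\vartheta/2}\le1/4$. Let $\mathcal Z$ be an $\epsilon$-net with at most $(2A/\epsilon)^d$ points.

Fix $z$. The terms $\varrho(z,z')^p$ with $z'\in\mathcal Z$ of the opposite label sum to at most $1/4$. The nearest net point has $\varrho^p\ge(1-1/(2p))^p\ge1/2$, so it has the same label as $z$. All terms are nonnegative, and hence
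$$y(z)\sum_{z'\in\mathcal Z}y(z')\varrho(z,z')^p\ge\tfrac14.$$
In the notation of Appendix E, define
$$Q=\frac4{\lambda\sigma_p}\sum_{z'\in\mathcal Z}y(z')\,\mathrm{He}_p(X(z')).$$
The first inequality in (C.2) follows from (E.3) and $\varsigma(z)\ge\lambda$. The other two follow from the triangle inequality in $L^2$, the second bound in (E.3), and $\sigma_p^2\ge1/(8p^3)$. ∎

## D Proofs of the Lower Bounds

**Geometry of the curves (3.1).** We have
$$\|z_+(t+u)-z_-(t)\|^2=4r_1^2\sin^2(u/2)+4r_2^2\cos^2(ku/2).$$
This is at least $2r_2^2$ if $|u|\le\pi/(2k)$, and at least $r_1^2/k^2$ if $\pi/(2k)\le|u|\le\pi$. This gives the stated $\Delta$.

The speed is the constant $v=(r_1^2+k^2r_2^2)^{1/2}\le k$, which gives (2.1) with $A=2\pi k$. The $j$-th derivative in arc length has norm $(r_1^2+k^{2j}r_2^2)^{1/2}/v^j$. All inner products are nonnegative, as [1] requires. At bounded curvature, the clover number is at most a constant times the length. When $r_2=1/2$ and $r_1\to0$, there are $2k$ separate strands near each point, so it is $\Theta(k)$.

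**Proof of Theorem 3.3.** Put $\omega=s/(4r_1)$, $k_0=\lfloor k/10\rfloor$ and $F=\max_i|f(x_i)|$. Split
$$x=(x^{(1)},x^{(2)},x^{(3)})\in\mathbb R^2\times\mathbb R^3\times\mathbb R^{D-5},$$
so that $x^{(3)}$ is pure noise. Call a collection of points *regular* if each point and each pair of distinct points satisfy
$$\|x^{(1)}\|\le2r_1,\qquad\|x^{(3)}\|\ge s/2,\qquad\|x\|\le3,\qquad|\cos\angle(x^{(3)},x'^{(3)})|\le\chi.$$
By Gaussian tail bounds, each condition fails with probability at most $2e^{-c\chi^2D}$. So the training set is regular with probability at least $0.99$. Given a regular training set, it remains regular after adding a test point with probability at least $0.99$. Fix a regular training set and any kernel machine.

*Size of the coefficients.* Let $j_0=\lceil\log(2N)/\log(1/\chi)\rceil$, so that $\chi/(2N)\le\chi^{j_0}\le1/(2N)$. Since $1+\omega\le1/\chi$, we have $2N\le\Gamma\le\chi^{-k_0}$, and hence $j_0\le k_0$.

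Let $\mathbf G$ be the Gram matrix of the $\hat x_i$. Let $\mathbf G_3\preceq\mathbf G$ be the Gram matrix of their third blocks, which have norm at least $s/6\ge\chi$. The Schur product theorem, and diagonal dominance after normalizing these blocks, give for the entrywise powers
$$\mathbf G^{\circ j_0}\succeq\mathbf G_3^{\circ j_0}\succeq\tfrac12\chi^{2j_0}I\succeq\frac{\chi^2}{8N^2}I.$$
Taking the Schur product with $\mathbf G^{\circ(j-j_0)}$, whose diagonal entries are one, extends this lower bound to $\mathbf G^{\circ j}$ for every $j\ge j_0$.

Put $\Psi=\sum_{j\ge j_0}\psi_j$. The kernel matrix thus has least eigenvalue at least $\Psi\chi^2/(8N^2)$, and it maps $\alpha$ to a vector of norm at most $F\sqrt N$. Therefore
$$\Psi\|\alpha\|_1\le8N^3F/\chi^2.\tag{D.1}$$

*Analytic continuation.* Let $O_t$ rotate the first block by the angle $t$. Take a test point $x$ that preserves regularity. Then
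$$\langle x_i,O_tx\rangle=\|x_i^{(1)}\|\|x^{(1)}\|\cos(t-t_i)+\langle x_i^{(2)},x^{(2)}\rangle+\langle x_i^{(3)},x^{(3)}\rangle$$
for some real $t_i$. On the strip $|\operatorname{Im}t|\le\log(1+\omega)$, we have $|\cos(t-t_i)|\le1+\omega^2/2$. Every regular point has $\omega\|x^{(1)}\|\le\|x^{(3)}\|$, and $\chi\le1/2$. On the strip, it follows that
$$|\langle x_i,O_tx\rangle|\le\sum_{l=1}^3\|x_i^{(l)}\|\|x^{(l)}\|\le\|x_i\|\|x\|.$$

The part of $f(O_tx)$ coming from degrees $j\ge j_0$ is therefore analytic in the strip, continuous on its closure, and bounded by (D.1). Shifting the contour bounds its $l$-th Fourier coefficient by $8N^3F\chi^{-2}(1+\omega)^{-|l|}$. The remaining part is a trigonometric polynomial of degree less than $k_0$. Since $\omega\ge3\chi$, there is a real trigonometric polynomial $p_x$ of degree at most $k_0$ such that, for real $t$,
$$|f(O_tx)-p_x(t)|\le\frac{16N^3F}{\chi^2\omega\Gamma}\le F\Gamma^{-1/2}.\tag{D.2}$$

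*Counting signs.* Call $l\in\mathbb Z/2k\mathbb Z$ *wrong* if $(-1)^ly\,p_x(\pi l/k)\le0$. If two consecutive indices are both not wrong, then $p_x$ has a zero between the corresponding angles. A nonzero $p_x$ has at most $2k_0$ zeros, and each index belongs to two consecutive pairs. So at least $k-k_0$ of the $2k$ indices are wrong, a fraction of at least $0.45$. This also holds if $p_x=0$.

Finally, $O_{\pi/k}z_\pm(t)=z_\mp(t+\pi/k)$. The law of $(x,y)$ is thus invariant under $(x,y)\mapsto(O_{\pi/k}x,-y)$. Averaging over $l$ and using (D.2) gives
$$\Pr[yf(x)\le F\Gamma^{-1/2}]\ge0.99\cdot0.45>0.4.\qquad∎$$

**Proof of Proposition 3.4.** Draw a uniform unit vector $u\in\mathbb R^{D-3}$, and take the circles $z_\pm(t)=(\tfrac12e^{it},\tfrac1{\sqrt2},\pm\tfrac12u)$ with the uniform measure. The first three coordinates are independent of the label, of $u$ and of the other coordinates, so we discard them. Put $\varsigma=s/\sqrt D$ and $S=\sum_iy_ix_i$.

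Given the training set and a test point $x$, the posterior probability of the label $y$ is proportional to
$$\int\exp\big(\langle u,S+yx\rangle/(2\varsigma^2)\big)\,du.$$
This increases with $\|S+yx\|$, so the optimal rule is $\operatorname{sign}\langle S,x\rangle$. Its accuracy is $\mathbb E\,\Phi\big(\langle u,S\rangle/(2\varsigma\|S\|)\big)$, where $\Phi$ is the normal distribution function.

Given $u$, we have $S\sim\mathcal N(Nu/2,N\varsigma^2I)$. Its component $S^\perp$ orthogonal to $u$ is independent of $\langle u,S\rangle$, and
$$\mathbb E|\langle u,S\rangle|\le N/2+\varsigma\sqrt N,\qquad\mathbb E\|S^\perp\|^{-2}=\frac1{N\varsigma^2(D-6)}.$$
Since $\Phi(t)\le\frac12+\frac25|t|$, the accuracy is at most
$$\frac12+\frac{N/2+\varsigma\sqrt N}{5\varsigma^2\sqrt{N(D-6)}}\le\frac12+\frac{\sqrt{ND}}{s^2}+\frac1s.$$
For any learning rule, this bound holds on average over $u$, and hence for some $u$. ∎

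## E Auxiliary Results

**Gaussian estimates.** We use three standard facts from [24].

- An $n_1\times n_2$ standard Gaussian matrix has norm at most $\sqrt{n_1}+\sqrt{n_2}+t$, except with probability $2e^{-ct^2}$.
- An average of $m$ independent variables with bounded subexponential norm deviates from its mean by more than $t\le1$ with probability at most $2e^{-cmt^2}$ (Bernstein's inequality).
- Dudley's entropy bound, with the net sizes of Appendix A, gives for a standard Gaussian vector $g$
$$\mathbb E\sup_{z\in\mathcal M}|\langle g,z\rangle|\le\mathfrak w:=C\sqrt{d\log(2A)}.\tag{E.1}$$

**Hermite expansion of the ReLU** [23]. Let $\mathrm{He}_p$ be the orthonormal Hermite polynomials, and let $\sigma_p$ be the corresponding coefficients of $\sigma$. If $X,X'$ are standard Gaussians with correlation $t$, then
$$\kappa(t):=2\,\mathbb E\sigma(X)\sigma(X')=2\sum_p\sigma_p^2t^p=\frac1\pi+\frac t2+\sum_{p\ge2\text{ even}}\frac{\binom p{p/2}}{\pi2^p(p-1)^2}\,t^p.\tag{E.2}$$
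For even $p\ge2$, the coefficient of $t^p$ is at least $1/(\pi p^3)$. Orthogonality and the three-term recurrence give
$$\mathbb E[\mathrm{He}_p(X)\sigma(X')]=\sigma_pt^p,\qquad\mathbb E[\mathrm{He}_p(X)^2X'^2]=1+2pt^2\le2p+1.\tag{E.3}$$

**Lemma E.1.** *Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\nu=\|\Sigma\|_F\le1$, and put $\xi_0=0$. With probability at least $1-CN^2\mathfrak w\sqrt\nu/\zeta$, all $z,z'\in\mathcal M$ satisfy*
$$|\langle z+\xi_i,z'+\xi_j\rangle-\langle z,z'\rangle|\le\zeta\quad(i\ne j),\qquad\big|\|z+\xi_i\|^2-1-\operatorname{tr}\Sigma\big|\le\zeta\quad(i\ge1).$$

**Proof.** For distinct $i,j\ge1$, we have $\mathbb E\langle\xi_i,\xi_j\rangle^2=\nu^2$ and $\operatorname{Var}\|\xi_i\|^2=2\nu^2$. Since $\Sigma\preceq\nu I$, adding an independent Gaussian vector and applying Jensen's inequality gives $\mathbb E\sup_z|\langle\xi_i,z\rangle|\le\sqrt\nu\,\mathfrak w$. Apply Markov's inequality at level $\zeta/3$ to each term, and take a union bound. ∎

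**Lemma E.2.** *Let $n\ge C_d$, $m=n^{30d+42}$ and $D\ge n$. With probability at least $1-1/n$:*

*(a) $\|W_0\|\le3$, $\|U_0\|\le2$ and $\|b_0\|\le2\sqrt m$;*

*(b) the function $h\mapsto\langle b_0,\sigma(U_0h)\rangle$ is $n$-Lipschitz on $\mathbb R^n$;*

*(c) $|2\langle U_0q,\sigma(U_0h)\rangle-\langle q,h\rangle|\le1/n$ for all $q,h$ in the unit ball.*

**Proof.** Part (a) follows from the Gaussian norm bound. For the rest, suppose that $\|U_0\|\le2$.

(b) The function is continuous, and it is linear on each of the at most $(m+1)^n$ cells cut out by the rows of $U_0$. Given $U_0$, its gradient on a cell is a centered Gaussian vector with covariance at most $4I_n$. Its norm exceeds $n$ with probability at most $e^{-n^2/32}$. The union bound succeeds for $n\ge C_d$, because $\log m=O(d\log n)$.

(c) For fixed $q,h$, the quantity $2\langle U_0q,\sigma(U_0h)\rangle$ is an average of $m$ independent copies of $2\langle g,q\rangle\sigma(\langle g,h\rangle)$. This variable has bounded subexponential norm, and its mean is $\langle q,h\rangle$ by symmetry. The deviation exceeds $1/(2n)$ with probability at most $2e^{-cm/n^2}$.

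Take a union bound over the at most $(120n)^{2n}$ pairs from a $1/(40n)$-net of the unit ball. The deviation is $9$-Lipschitz in each argument, so the bound $1/n$ holds for all pairs. ∎
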